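# Uncertainty sets for which stability of an optimal basis has a finite test

Claude

*Autonomous unpublished manuscript*

Rohn proved that stability of an optimal basis under independent interval perturbations of the data is decided by $4^m$ test problems, where $m$ is the number of constraints. We determine how far the independence assumption can be relaxed, for programs with more variables than constraints. Test problems are members of the family, given by perturbations that do not depend on the nominal data, and their basis determinants must agree in sign. We prove that a compact convex set of perturbations has a finite test if and only if its support function on certain rank-one matrices is bilinear on finitely many products of cones. For a large class of sets the sign requirement can be dropped. A finite test exists for matrices with known lower bounds and known row and column sums. None exists for a common budget $\Gamma$ on all the data with $1<\Gamma<(m+1)^2-1$, and for some budgets even a test with relative accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-m/2})$ problems.

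linear program; dependent data; basis stability; finite reduction; lower bound

## Introduction

We study linear programs

$$\max\{c^tx;\ Ax=b,\ x\ge 0\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $1\le m<n$. The data are collected in the matrix

$$M=\begin{pmatrix}0&-c^t\\-b&A\end{pmatrix},$$

with rows $0,\dots,m$ and columns $0,\dots,n$. The linear space of such matrices is denoted by $\mathcal M$. The data are only known to satisfy

$$M\in M^0+K, \tag{2}$$

where $M^0\in\mathcal M$ is nominal and $K\subset\mathcal M$ is a nonempty compact convex set of perturbations.

Fix a set $B\subset\{1,\dots,n\}$ of $m$ indices. We call $M$ [*strongly*] *$B$-optimal* if (1) has a [unique] nondegenerate basic optimal solution with basis $B$. A set of data matrices is [*strongly*] *$B$-stable* if all its members are [strongly] $B$-optimal. It is *oriented* if $\det A_B$ has one and the same nonzero sign on it. A convex $B$-stable set is oriented by continuity.

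**Definition.** A nonempty finite set $T\subset K$ is a [*strong*] *test set* of $K$ if the following holds for every $M^0\in\mathcal M$: whenever $M^0+T$ is oriented and [strongly] $B$-stable, $M^0+K$ is [strongly] $B$-stable. The test set is *plain* if this remains true with the word "oriented" omitted.

It is essential that $T$ does not depend on $M^0$, since otherwise one well-chosen problem would always suffice.

Rohn [9] showed that if $K$ is a box, then $4^m$ of its vertices form a plain test set, in both the ordinary and the strong sense. Hladík [5] gave an algorithm for this interval case. Kreinovich [7] proved that Rohn's related vertex tests for properties of interval matrices cannot be shortened. The boxes are thus well understood, but uncertain data are often dependent. One quantity may enter several coefficients, totals may be known, or the overall deviation may be limited.

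Two standard arguments give vertex tests for some such sets. If only $b$ and $c$ vary, the optimality region of a basis is convex; this underlies the 100% rule (see [3]). If each parameter enters through a matrix of rank one, determinants are affine in each parameter (see [1]). Neither argument says whether other sets have finite tests, possibly using points other than vertices.

We answer this question by describing all test sets of all compact convex sets $K$ (Theorem 1). Roughly, a test set exists exactly when a perturbation $E\in K$ minimizing $p^tEd$ can be selected by classifying $p$ and $d$ *separately* into finitely many cones. For a box the cones are orthants. If a polytope violates the condition, then any $N$ test problems overlook, for suitable nominal data, a ball of counterexamples with radius of order at least $N^{-2}$ (Theorem 2). The last section applies both theorems to common models of dependence.

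Questions of the same type, namely which uncertainty structures permit a given reduction for all nominal data, were answered by Rantzer [8] for segments of stable polynomials and by Grand-Clément, Si and Wang [4] for Markov decision processes. We do not use their results.

## Auxiliary results

Let $a_k$ be the $k$-th column of $A$. If $A_B$ is nonsingular, put $x_B=A_B^{-1}b$ and

$$g_k(M)=c_B^tA_B^{-1}a_k-c_k\qquad(k\notin B).$$

Then $M$ is [strongly] $B$-optimal if and only if $A_B$ is nonsingular, $x_B>0$, and all $g_k(M)$ are nonnegative [positive].

To each $k\in\{1,\dots,n\}$ we assign a square submatrix $M[k]$, called a *block*, and two cones $P_k,D_k\subset\mathbb R^r$, where $r$ is the order of the block.

- For $k\in B$, the block has rows $1,\dots,m$. Its columns are $0$ followed by $B\setminus\{k\}$. Here $r=m$, $P_k=\mathbb R^m$ and $D_k=\mathbb R^m_+$.
- For $k\notin B$, the block has rows $0,\dots,m$. Its columns are $k$ followed by $B$. Here $r=m+1$, and $P_k=D_k$ is the half-space of vectors with nonnegative first coordinate.

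For a nonempty compact set $S\subset\mathcal M$ define the continuous functions

$$h_k^S(p,d)=\min_{E\in S}p^tE[k]d,\qquad p\in P_k,\ d\in D_k. \tag{3}$$

Finitely many hyperplanes through the origin cut $P_k$ or $D_k$ into closed full-dimensional cones, which we call *cells*. We say that $K$ is *gridded* if, for each $k$, the cones $P_k$ and $D_k$ can be cut into cells so that for any two cells $\sigma\subset P_k$, $\tau\subset D_k$ there is a matrix $Q_{\sigma\tau}$ with

$$h_k^K(p,d)=p^tQ_{\sigma\tau}d\qquad\text{on }\sigma\times\tau. \tag{4}$$

A bilinear form with a local minimum is identically zero. Hence, in a gridded set,

$$E[k]=Q_{\sigma\tau}\quad\text{if }E\in K\text{ attains (3) at an interior point of }\sigma\times\tau. \tag{5}$$

The first proposition is a classical fact about coherently oriented maps (see [10]). It takes over the role played by $P$-matrices in [9].

**Proposition 1.** *Let $\mathbb R^m$ be covered by finitely many closed polyhedra with nonempty interiors. Let $G:\mathbb R^m\to\mathbb R^m$ be affine on each of them, and let the linear parts have determinants of the same nonzero sign. Then $G$ is surjective.*

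**Proof.** The map is continuous and proper. The images of the boundaries of the polyhedra lie in finitely many hyperplanes, and $G$ takes some value outside these hyperplanes. The Jacobian has the same sign at all preimages of that value. Thus $G$ has nonzero degree and is surjective. □

Next we locate the obstruction in a polytope that is not gridded. A polytope $K$ has an *oblique tie of dimension* $l\ge1$ if, for some $k$ and some interior point $(p,d)$ of $P_k\times D_k$, the differences of the minimizing blocks in (3) span a space of dimension $l$, and every nonzero $W$ in this space satisfies

$$Wd\ne0,\qquad W^tp\ne0.$$

**Proposition 2.** *A polytope that is not gridded has an oblique tie of dimension one.*

**Proof.** Suppose there is no such tie, and fix $k$. Let $\mathcal Q$ be the finite set of blocks $E[k]$ of vertices $E$, and let $\mathcal W$ be the set of their nonzero differences. For each $W=uv^t\in\mathcal W$ of rank one, cut $P_k$ by $u^\perp$ and $D_k$ by $v^\perp$. Let $O$ be the interior of a product of two resulting cells. No form $p^tWd$ with $W\in\mathcal W$ of rank one has a zero in $O$.

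Let $Z$ be the union of the sets

$$\{Wd=0\},\qquad\{W^tp=0\},\qquad\{p^tWd=p^tW'd=0\},$$

where $W,W'\in\mathcal W$ have rank at least two and $W'$ is not proportional to $W$. A bilinear form of rank at least two is an irreducible polynomial, so all these algebraic sets have codimension at least two. Therefore $O\setminus Z$ is connected and dense in $O$.

If several members of $\mathcal Q$ were minimizers at a point of $O\setminus Z$, their differences would have rank at least two and would be proportional. They would form an oblique tie of dimension one. Hence the minimizer in $\mathcal Q$ is unique at each point of $O\setminus Z$. It is then locally constant, and so constant. Now (4) follows by continuity. □

The third proposition supplies the nominal data for all our lower bounds. Fix $k$ and an interior point $(p,d)$ of $P_k\times D_k$ with $p\ne0$. After positive scaling, the first coordinate of $d$ is $1$, and for $k\notin B$ so is that of $p$. Call two $r\times(r-1)$ matrices $U,V$ *admissible* if $(p,U)$ and $(d,V)$ are nonsingular, the first row of $V$ is zero, and for $k\notin B$ the first row of $U$ is zero. Such matrices exist. For $E\in\mathcal M$ and $Q=E[k]$ put

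$$\varphi_\eta(E)=p^tQd-\eta\,p^tQV(I+\eta U^tQV)^{-1}U^tQd. \tag{6}$$

If $r=1$, the second term is absent.

**Proposition 3.** *Let $L\subset\mathcal M$ be compact and let $U,V$ be admissible. Every sufficiently small $\eta>0$ has the following property. For any $\alpha\in\mathbb R$ and $\rho>0$ there is $M^0\in\mathcal M$ such that $M^0+L$ is oriented and, for $E\in L$,*

- *$M^0+E$ is strongly $B$-optimal if $\varphi_\eta(E)\ge\alpha+\rho$;*
- *$M^0+E$ is not $B$-optimal if $\varphi_\eta(E)\le\alpha-\rho$.*

**Proof.** Define the block $M^0[k]$ by

$$(p,U)^tM^0[k]\,(d,V)=\begin{pmatrix}-\alpha&0\\0&\eta^{-1}I\end{pmatrix},$$

and define $w$ by $p^tw=1$, $U^tw=0$. For $E\in L$, $Q=E[k]$ and $M=M^0+E$, let

$$\xi=d-\eta V(I+\eta U^tQV)^{-1}U^tQd.$$

Then $\xi=(1,\xi')$ and $\xi=d+O(\eta)$, uniformly on $L$ and independently of $\alpha$. Direct multiplication gives $U^tM[k]\xi=0$ and $p^tM[k]\xi=\varphi_\eta(E)-\alpha$. Thus

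$$M[k]\xi=(\varphi_\eta(E)-\alpha)\,w. \tag{7}$$

Write $U',V'$ for $U,V$ without their first rows.

(a) Let $k\notin B$. Then $w$ is the first unit vector and $(A_B^0)^{-1}=\eta V'(U')^t$. Hence $M^0+L$ is oriented for small $\eta$. Equation (7) says that $\xi'=-A_B^{-1}a_k$ and

$$g_k(M)=\varphi_\eta(E)-\alpha.$$

Take $b^0=A_B^0(1,\dots,1)^t$. Then $x_B=(1,\dots,1)^t+O(\eta)>0$ on $M^0+L$.

(b) Let $k\in B$, and write $M[k]=(-b,C)$. Since $d>0$, the entries of $\xi'$ are bounded below by a positive constant for small $\eta$. We have

$$(p,U)^t(CV',-w)=\begin{pmatrix}p^tQV&-1\\ \eta^{-1}I+U^tQV&0\end{pmatrix},$$

so $\det(C,-w)$ has a constant nonzero sign on $L$. Equation (7) reads

$$C\xi'-(\varphi_\eta(E)-\alpha)w=b.$$

Column $k$ lies outside the block, and we set $a_k^0=-\lambda w$ and $c_B^0=0$. As $\lambda\to\infty$, the matrix $(C,a_k/\lambda)$ tends to $(C,-w)$ uniformly on $L$. Hence $M^0+L$ is oriented for large $\lambda$, and

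$$x_{B\setminus\{k\}}\to\xi',\qquad\lambda x_k\to\varphi_\eta(E)-\alpha$$

uniformly on $L$. Fix $\lambda$ so large that $x_{B\setminus\{k\}}>0$ and the error in the second limit is less than $\rho$.

In both cases it remains to choose the columns $j\notin B\cup\{k\}$. Take $a_j^0=0$, and take $c_j^0$ so negative that $g_j>0$ on the compact set $M^0+L$. Both assertions follow. □

The last proposition deals with orientation. Call two data matrices *adjacent* if their difference, restricted to rows $1,\dots,m$ and columns $\{0\}\cup B$, has the form $uv^t$ with $v\ge0$. Call a set *linked* if any two of its members are joined by a finite chain of members in which consecutive ones are adjacent. Matrices differing in just one column are adjacent. In particular, a set is linked if it is closed under replacing a column by zero.

**Proposition 4.** *A linked $B$-stable set is oriented.*

**Proof.** Consider two adjacent members. If $v=0$, they have the same $A_B$. Otherwise

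$$\det\begin{pmatrix}v_0&v_B^t\\-b&A_B\end{pmatrix}=(v_0+v_B^tx_B)\det A_B$$

has the same value for both, because the two bordered matrices differ by row operations. The factor $v_0+v_B^tx_B$ is positive for both. □

## Main results

**Theorem 1.** *Let $K\subset\mathcal M$ be compact and convex. A nonempty finite set $T\subset K$ is a [strong] test set if and only if $K$ is gridded and*

$$h_k^T=h_k^K\quad\text{on }P_k\times D_k,\qquad k=1,\dots,n. \tag{8}$$

*Consequently, $K$ has a [strong] test set if and only if it is gridded. If $K$ is linked, it has a plain [strong] test set if and only if it is gridded.*

**Theorem 2.** *Let $K$ be a polytope with an oblique tie of dimension $l$; for any polytope that is not gridded one may take $l=1$. There is $\kappa>0$, depending on $K$ and $B$, with the following property. For every $T\subset K$ with $N\ge1$ elements there are $M^0\in\mathcal M$ and $E^*\in K$ such that $M^0+T$ is oriented and strongly $B$-stable, whereas $M^0+E$ is not $B$-optimal for any $E\in\mathcal M$ with*

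$$\|E-E^*\|\le\kappa N^{-2/l}.$$

**Comment.** By (5), condition (8) for a gridded set says that each matrix $Q_{\sigma\tau}$ occurs as the corresponding block of some member of $T$. Theorem 1 therefore lists exactly what has to be tested.

Theorem 2 also limits approximate tests. Suppose that $0\in K$ and that $T\subset K$ is only required to guarantee stability of $M^0+(1-\varepsilon)K$, for every $M^0$. Then $(1-\varepsilon)E^*$ must lie outside the ball of Theorem 2. This forces $N=\Omega(\varepsilon^{-l/2})$ as $\varepsilon\to0$ with $K$ fixed.

**Proof of Theorem 2.** The remark about $l=1$ is Proposition 2. Let the tie occur at $k,p,d$, scaled as before. Choose minimizers $E_0,\dots,E_l\in K$ such that the matrices $W_i=(E_i-E_0)[k]$, $i=1,\dots,l$, are linearly independent. By obliqueness, the vectors $W_id$ are independent in $p^\perp$, and the vectors $W_i^tp$ are independent in $d^\perp$. For admissible $U,V$, the maps $U^t$ and $V^t$ are injective on $p^\perp$ and $d^\perp$, respectively. Multiplying $U$ and $V$ on the right by nonsingular matrices, we can therefore arrange that

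$$U^tW_id=e_i,\qquad V^tW_i^tp=-e_i\qquad(i=1,\dots,l),$$

where $e_i$ are the unit vectors of $\mathbb R^{r-1}$.

For $E\in K$ and $F=(E-E_0)[k]$, define the affine functions

$$\nu(E)=p^tFd,\qquad f(E)=U^tFd,\qquad z(E)=f(E)+V^tF^tp.$$

We have $\nu\ge0$ on $K$. If $\nu(E)=0$, then $F$ is a combination of the $W_i$, and so $z(E)=0$. Hence there is $\mu>0$ such that

$$\|z(E)\|\le\mu\,\nu(E) \tag{9}$$

at each of the finitely many vertices of $K$. By convexity (9) holds throughout $K$.

A comparison of $l$-dimensional volumes gives a point $s\in\operatorname{Conv}\{0,e_1,\dots,e_l\}$ with

$$\|f(E)-s\|\ge\kappa_1N^{-1/l}\qquad(E\in T),$$

where the norm is Euclidean and $\kappa_1>0$ depends only on $l$. Put

$$E^*=E_0+\sum_{i=1}^ls_i(E_i-E_0)\in K.$$

For $E\in K$ let $Q=(E-E^*)[k]$ and $y=f(E)-s$. Then

$$p^tQd=\nu(E),\qquad U^tQd=y,\qquad V^tQ^tp=z(E)-y.$$

With $R=(I+\eta U^tQV)^{-1}$, formula (6) becomes

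$$\varphi_\eta(E-E^*)=\nu(E)+\eta\,(y-z(E))^tRy.$$

Let $L$ be the union of $K-K$ and the closed unit ball of $\mathcal M$. Fix $\eta>0$ so small that Proposition 3 applies to $L$, that $\|R-I\|\le\frac12$ in the operator norm for all blocks $Q$ of members of $L$, and that always $\frac32\eta\mu\|y\|\le1$. This choice does not depend on $T$, because $y$ ranges over a fixed bounded set. By (9),

$$\varphi_\eta(E-E^*)\ge\nu(E)+\tfrac12\eta\|y\|^2-\tfrac32\eta\mu\|y\|\,\nu(E)\ge\tfrac12\eta\|y\|^2.$$

Set $\rho=\eta\kappa_1^2N^{-2/l}/6$ and $\alpha=2\rho$. Then $\varphi_\eta\ge\alpha+\rho$ on $T-E^*$. On the unit ball, (6) gives $|\varphi_\eta(E)|\le\mu'\|E\|$ with $\mu'$ independent of $T$. Thus $\varphi_\eta\le\alpha-\rho$ on the ball of radius $\min\{1,\rho/\mu'\}$ about zero. Subtracting $E^*$ from the nominal matrix given by Proposition 3 completes the proof. □

**Proof of Theorem 1.** *Necessity.* Suppose that (8) fails. By continuity, $h_k^K(p,d)<h_k^T(p,d)$ at an interior point with $p\ne0$, which we scale as before. Choose $\alpha$ and $\rho>0$ with

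$$h_k^K(p,d)<\alpha-\rho,\qquad\alpha+\rho<h_k^T(p,d).$$

As $\eta\to0$, the function $\varphi_\eta(E)$ tends to $p^tE[k]d$ uniformly on $K$. Proposition 3 with $L=K$ then gives $M^0$ for which $M^0+T$ is oriented and strongly $B$-stable, but $M^0+K$ is not $B$-stable.

Suppose next that (8) holds but $K$ is not gridded. The polytope $\operatorname{Conv}T\subset K$ has the same functions (3), so it is not gridded either. Theorem 2, applied to this polytope, gives a matrix $M^0$ with the same properties. In either case $T$ is neither a test set nor a strong test set.

*Sufficiency.* Let $K$ be gridded, let (8) hold, and let $M^0+T$ be oriented and $B$-stable. A translation adds a bilinear form to (3), so we may replace $K,T$ by $M^0+K,M^0+T$ and assume that $M^0=0$. For the index $k$ under consideration, (5) and (8) provide matrices $M^{\sigma\tau}\in T$ with $M^{\sigma\tau}[k]=Q_{\sigma\tau}$. As in [9], we verify in turn nonsingularity, primal feasibility and dual feasibility.

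(i) Suppose that $A_Bd=0$ for some $M\in K$ and some $d\ne0$. Fix $k\notin B$ and identify $\mathbb R^m$ with the boundary hyperplane of $P_k=D_k$. For a cell $\sigma$, let $\sigma'$ be its intersection with this hyperplane. The $m$-dimensional sets $\sigma'$ cover $\mathbb R^m$, and the same holds for the cells $\tau$ of $D_k$. Choose $\tau$ such that $\tau'$ is $m$-dimensional and contains $d$. On each $m$-dimensional $\sigma'$ define

$$G(p)=(A_B^{\sigma\tau})^tp.$$

The definitions agree on overlaps, because $G(p)^t\tilde d=h_k^K(p,\tilde d)$ for all $\tilde d\in\tau'$, and $\tau'$ spans $\mathbb R^m$. Since $T$ is oriented, Proposition 1 yields $p$ with $G(p)=d$. Then

$$0<d^td=h_k^K(p,d)\le p^tA_Bd=0,$$

a contradiction. Hence $A_B$ is nonsingular throughout $K$. Of the assumptions on $M^0+T$, this step used only orientation.

(ii) By (i), $x_B$ is continuous on $K$, and it is positive on $T$. If it is not positive throughout $K$, then on a segment starting in $T$ we find $M\in K$ and $k\in B$ with $x_B\ge0$ and $x_k=0$. The nonzero vector $d=(1,x_{B\setminus\{k\}})$ satisfies $M[k]d=0$ and lies in a cell $\tau$ of $D_k$.

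Define $G(p)=Q_{\sigma\tau}^tp$ for $p\in\sigma$. The definitions agree on overlaps by (4). By Cramer's rule,

$$\det Q_{\sigma\tau}=\pm x_k^{\sigma\tau}\det A_B^{\sigma\tau},$$

with a sign depending only on $B$ and $k$. These determinants therefore have a common nonzero sign. Proposition 1 gives $p$ with $G(p)=d$, and again

$$0<d^td=h_k^K(p,d)\le p^tM[k]d=0.$$

Thus $x_B>0$ on $K$.

(iii) Let $M\in K$ and $k\notin B$. The vector $d=(1,-A_B^{-1}a_k)$ lies in a cell $\tau$ of $D_k$ and satisfies $M[k]d=(g_k(M),0,\dots,0)^t$. For $q\in\mathbb R^m$ with $p=(1,q)\in\sigma$, define

$$G(q)=(A_B^{\sigma\tau})^tq-c_B^{\sigma\tau}.$$

This vector consists of the last $m$ entries of $Q_{\sigma\tau}^tp$, so it is well defined by (4). Proposition 1 gives $q$ with $G(q)=0$. For a cell $\sigma$ containing $p=(1,q)$, this means that $q$ is the dual basic solution of $M^{\sigma\tau}$. Therefore

$$g_k(M)=p^tM[k]d\ge h_k^K(p,d)=p^tQ_{\sigma\tau}d=g_k(M^{\sigma\tau}).$$

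The last number is nonnegative, and it is positive if $T$ is strongly $B$-stable. This proves sufficiency in both versions.

If $K$ is gridded, we obtain a finite set satisfying (8) by taking one minimizer at an interior point of each product of cells. If $K$ is also linked, we can enlarge this set to a finite linked subset of $K$, which is a plain test set by Proposition 4. Conversely, every plain test set is a test set. □

## Consequences

For a box, $h_k^K(p,d)=-|p|^t\Delta[k]\,|d|$, where $\Delta\ge0$ is the matrix of all tolerances. The cells can be taken to be orthants. The matrices $Q_{\sigma\tau}$ are the blocks of the perturbations

$$E_{ij}=-y_i\Delta_{ij}z_j,$$

where $y,z$ are sign vectors with $y_0=1$ and with $z_j=1$ for all $j\notin B$, including $j=0$. These are Rohn's problems. They form a linked set, since changing one $z_j$ changes one column, and when $z=(1,\dots,1)$, changing one $y_i$ adds a multiple of a nonnegative row. Theorem 1 thus contains the theorem of [9] for $m<n$.

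If all tolerances are positive, a single $k\notin B$ already gives $4^m$ different matrices $Q_{\sigma\tau}$. Hence no test set is smaller than Rohn's, whether it consists of vertices or not. This is the analogue for bases of Kreinovich's result [7].

We now turn to dependent data.

**Corollary 1** (linear parameters). *The set $K=\{\sum_it_iW_i;\ |t_i|\le1\}$, with finitely many $W_i\in\mathcal M$, has a test set if and only if $\operatorname{rank}W_i[k]\le1$ for all $i$ and $k$.*

**Proof.** Here $h_k^K(p,d)=-\sum_i|p^tW_i[k]d|$. If the rank condition holds, each term has the form $|u^tp|\,|v^td|$, so $K$ is gridded.

Conversely, let $K$ be gridded and let $W=W_i[k]$ have rank at least two. The vectors $d$ for which $Wd$ lies on a given line through the origin form a proper subspace. Choose $d$ interior to a cell so that $Wd$ is nonzero and is not normal to any hyperplane cutting or bounding $P_k$. Since $P_k$ is a space or a half-space, $(Wd)^\perp$ contains a point $p$ interior to a cell. At $(p,d)$ the parameter $t_i$ of a minimizer is arbitrary, contrary to (5). □

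For example, one parameter occurring in exactly two entries of $A_B$, in different rows and different columns, already excludes every finite test.

Budgets of uncertainty were proposed by Bertsimas and Sim [2], with one budget for each constraint. If the rows of $E$ range independently over polytopes, then $h_k^K$ is a sum of products of a piecewise linear function of $p_i$ and a piecewise linear function of $d$. Such a set is gridded. A common budget behaves differently. Let $\Delta_{ij}>0$ for all $(i,j)\ne(0,0)$, and put

$$K_\Gamma=\Big\{E\in\mathcal M;\ |E_{ij}|\le\Delta_{ij},\ \sum_{(i,j)\ne(0,0)}|E_{ij}|/\Delta_{ij}\le\Gamma\Big\}.$$

**Corollary 2** (a common budget).

(a) *If $1<\Gamma<(m+1)^2-1$, then $K_\Gamma$ has no test set.*

(b) *If all tolerances are equal, then $K_\Gamma$ has a plain test set for every other $\Gamma\ge0$.*

(c) *If all tolerances are equal and $\binom{m+1}2<\Gamma<\binom{m+2}2$, then Theorem 2 holds with $l=m$. Hence a test with relative accuracy $\varepsilon$, in the sense of the Comment, needs $\Omega(\varepsilon^{-m/2})$ problems.*

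**Proof.** Put $r=m+1$. For $k\notin B$ and $p,d>0$, the minimizing blocks are $(-w_{ij}\Delta[k]_{ij})$, where $w$ solves

$$\max\Big\{\sum_{i,j}w_{ij}\pi_{ij};\ 0\le w_{ij}\le1,\ \sum_{i,j}w_{ij}\le\Gamma\Big\},\qquad\pi_{ij}=p_i\Delta[k]_{ij}d_j. \tag{10}$$

An optimal $w$ fills the positions in decreasing order of $\pi_{ij}$. Two optimal solutions can differ only where $\pi_{ij}$ equals a common threshold $\theta>0$.

(a) Suppose that $K_\Gamma$ is gridded. Fix $k\notin B$, add the coordinate hyperplanes to the cuts, and consider only cells in the nonnegative orthant. Let $w^{\sigma\tau}$ correspond to $Q_{\sigma\tau}$.

If $\sigma$ and $\tilde\sigma$ share a point $p>0$, then $p^tQ_{\sigma\tau}=p^tQ_{\tilde\sigma\tau}$ by (4). For $d$ interior to $\tau$, both $w^{\sigma\tau}$ and $w^{\tilde\sigma\tau}$ solve (10). Hence, for each $j$,

$$0=\sum_i(w^{\sigma\tau}_{ij}-w^{\tilde\sigma\tau}_{ij})\pi_{ij}=\theta\sum_i(w^{\sigma\tau}_{ij}-w^{\tilde\sigma\tau}_{ij}).$$

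Since the open orthant is connected, the column sums of $w^{\sigma\tau}$ do not depend on $\sigma$.

Now choose $p$, then $d$, then $\tilde p$, each interior to a cell. Let the coordinates of $d$ decrease so fast that at $(p,d)$ the columns are filled one after another. The first and last column sums then differ by $\min\{\Gamma,r,r^2-\Gamma\}>1$. Let the coordinates of $\tilde p$ decrease so fast that at $(\tilde p,d)$ the rows are filled one after another. Any two column sums now differ by at most $1$, a contradiction.

(b) Let all tolerances equal $\delta$. For $\Gamma\le1$, the function (3) is $-\Gamma\delta\|p\|_\infty\|d\|_\infty$. For $\Gamma\ge r^2-1$, it is $-\delta\|p\|_1\|d\|_1$ when $k\in B$, and

$$-\delta\|p\|_1\|d\|_1+\delta\max\{0,r^2-\Gamma\}\min_i|p_i|\min_j|d_j|$$

when $k\notin B$. In all these cases $K_\Gamma$ is gridded. It is also linked, so Theorem 1 applies.

(c) Take $p_i=2^i$ and $d_j=2^{-j}$ in (10). The optimal $w$ equal $1$ below the diagonal and $0$ above it. Their diagonals are all the vectors in $[0,1]^r$ with sum $\Gamma-\binom r2\in(0,r)$. The differences span the $m$-dimensional space of diagonal matrices with zero trace. Since $p,d>0$, this tie is oblique. □

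The next example shows that gridded sets go beyond perturbations of rank one. It covers matrices $A$ with known lower bounds and known row and column sums.

**Corollary 3** (known totals). *Let $b$ and $c$ be exact, and let the perturbation of $A$ range over a nonempty transportation polytope, that is, over all $X\ge0$ with prescribed row and column sums. The at most $m!\,n!$ matrices produced by the north-west corner rule, over all orderings of the rows and columns, form a [strong] test set.*

**Proof.** Each function (3) is the optimal value of a transportation problem with costs $p_id_j$, where $d_j=0$ for columns outside the block. Order the rows by increasing $p_i$ and the columns by decreasing $d_j$. Then

$$p_id_j+p_{i'}d_{j'}\le p_id_{j'}+p_{i'}d_j\qquad(i<i',\ j<j').$$

By Hoffman's theorem [6], the north-west corner solution is optimal for costs satisfying these inequalities. It depends only on the two orderings. Thus the hyperplanes $p_i=p_{i'}$, $d_j=d_{j'}$ and $d_j=0$ give (4), and (8) holds. □

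Take row sums $1$, and column sums $1$ on $B$ and $0$ elsewhere. Part (i) of the proof of Theorem 1 then yields the following fact about an arbitrary real square matrix $H$: *if $\det(H+\Pi)>0$ for all permutation matrices $\Pi$, then $\det(H+S)>0$ for all doubly stochastic matrices $S$.* The polytope of doubly stochastic $m\times m$ matrices has edge directions of rank $m-1$, so for $m\ge3$ the determinant need not be affine along its edges.

Finally, the orientation requirement cannot be omitted for all gridded sets. Let $m=1$, $n=2$, $B=\{1\}$, and let $K$ add the same number $t\in[-1,1]$ to $a_{11}$ and to $b_1$. This set is gridded by Corollary 1. Given finitely many test values, choose a different value $s\in[-1,1]$ and consider

$$\max\{-x_2;\ (t-s)x_1=t-s,\ x\ge0\}.$$

The problem is strongly $B$-optimal for $t\ne s$, but $A_B=0$ for $t=s$. So $K$ has no plain test set. We leave open which of the gridded sets that are not linked have one.

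## References

[1] B.R. Barmish, *New Tools for Robustness of Linear Systems*, Macmillan, New York, 1994.

[2] D. Bertsimas and M. Sim, "The price of robustness", *Oper. Res.* **52**, 35–53 (2004).

[3] M. Fampa and J. Lee, "On the 100% rule of linear programming", arXiv:2610.12665 (2026).

[4] J. Grand-Clément, N. Si and S. Wang, "Dynamic programming-compatible uncertainty sets in robust Markov decision processes", arXiv:2411.08435.

[5] M. Hladík, "How to determine basis stability in interval linear programming", *Optim. Lett.* **8**, 375–389 (2014).

[6] A.J. Hoffman, "On simple linear programming problems", in: V. Klee (ed.), *Convexity*, Proc. Sympos. Pure Math. 7, American Mathematical Society, Providence, 1963, 317–327.

[7] V. Kreinovich, "Optimal finite characterization of linear problems with inexact data", *Reliable Computing* **11**, 479–489 (2005).

[8] A. Rantzer, "Stability conditions for polytopes of polynomials", *IEEE Trans. Automat. Control* **37**, 79–89 (1992).

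[9] J. Rohn, "Stability of the optimal basis of a linear program under uncertainty", *Oper. Res. Lett.* **13**, 9–12 (1993).

[10] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.
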